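# From Well-Mixed to Networked Binary Best-Response Dynamics: Fluctuations Vanish When the Maximum Cut Approaches One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinators adopt an action when enough of their neighbors play it, and anticoordinators when few do. A finite population containing both may fluctuate forever. Aghaeeyan and Ramazi proved that, in a well-mixed population with finitely many generic thresholds, the invariant measures concentrate at equilibria as the population size $N$ grows. They asked what happens on networks. We consider undirected networks whose maximum cut tends to half of the total edge weight, under uniform random activation. We show that the expected regret and the expected amplitude of the fluctuations over a unit time window tend to zero, under every invariant measure and in long time averages from every initial state. The bound is uniform over the thresholds and the placement of the agents. For dense networks, the cut condition is also necessary for the time-averaged amplitude to vanish uniformly. In the well-mixed case, our result removes the genericity assumption. When that assumption is kept, we also exclude the unstable equilibria and show that the population proportion lies within $O(1/N)$ of a stable one, with exponential tails.

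## I. Introduction

People who repeatedly choose between two options usually observe their acquaintances rather than the whole population. Some are *coordinators*, who take an option once it is sufficiently common around them. Others are *anticoordinators*, who take it while it is sufficiently rare. Both rules are best responses to affine payoffs.

A network of only coordinators, or of only anticoordinators, equilibrates under asynchronous updates [1]. A mixture may fluctuate perpetually, even when it is well mixed [2]. Aghaeeyan and Ramazi [3] used stochastic approximation [4] to show that the invariant measures of a growing well-mixed population concentrate at the equilibria of its mean dynamics. Their theorem concerns a fixed list of generic thresholds, gives no rate, and retains the unstable equilibria. Its extension to imitators is also well mixed [5]. For anonymous and aggregative games, Babichenko [6] gave best-reply dynamics that spend almost all of their time at approximate equilibria.

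On networks, mixed populations are known to converge under conditions on where the two kinds of agents are placed [7], [8]. Other studies approximate the dynamics by differential equations [8]–[10]. The closest to ours is that of Cao, Sánchez, and Zhang [8], who, following [9], replace each neighborhood by an average one. The resulting planar equation can have a limit cycle only if a $2\times2$ matrix of interaction strengths has a negative determinant. Cycles also arise in two-population mean-field spin systems [11].

On which networks, then, do the fluctuations of the discrete dynamics vanish, regardless of the thresholds and placement of the agents? The extension to structured populations, and to $k$-regular networks in particular, is posed as an open question in [3].

We approach it through one parameter. Write the maximum cut of an undirected network as a fraction $(1+\delta)/2$ of its total edge weight. The paper makes four contributions.

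*i)* We bound the mean amplitude and the mean regret on every undirected network, uniformly over populations. In the long run, the bound tends to zero with $\delta$ (**Theorem 1**). In particular, the main theorem of [3] holds without its genericity assumption, and on all regular networks whose nontrivial eigenvalues tend to zero (**Corollary 1**).

*ii)* For dense networks, the time-averaged amplitude vanishes, uniformly over populations and initial states, if and only if $\delta\to0$ (**Theorem 2**).

*iii)* The order $\sqrt\delta$ in our amplitude bound is optimal. Concentration at equilibria fails for some population on every $k$-regular graph with fixed $k\ge3$, and it can fail when $k$ is proportional to $N$ (**Proposition 2**).

*iv)* Under the assumptions of [3], we remove the unstable equilibria from the limit set and obtain exponential tails at scale $1/N$ (**Theorem 3**).

### Notations

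The all-ones vector is $\mathbf 1$, the indicator of a set $V$ is $\mathbf 1_V$, and $\iota$ is the imaginary unit. We write $z^\pm=\max\{\pm z,0\}$. For a function $g$ of time, $\operatorname{osc}_t g$ is its supremum minus its infimum on $[t,t+1]$. Positive constants $c,C$ may change from line to line. PSD stands for positive semidefinite.

## II. Problem Formulation

A *network* on $N$ agents has weights $a_{ij}=a_{ji}\ge0$, with $a_{ii}=0$ and degrees $a_i=\sum_ja_{ij}>0$. Set

$$W_{ij}=\frac{a_{ij}}{a_i},\qquad \pi_i=\frac{a_i}{\sum_ja_j},\qquad \langle u,v\rangle=\sum_i\pi_iu_iv_i,\qquad \|u\|^2=\sum_i\pi_i|u_i|^2 .$$

The stochastic matrix $W$ is self-adjoint for this inner product, with spectrum in $[-1,1]$.

The state is $s\in\{0,1\}^N$, where $1$ stands for strategy $\mathtt A$ and $0$ for $\mathtt B$. Agent $i$ observes $y_i=(Ws)_i$ and has a threshold $\tau_i\in(0,1)$. Her preferred strategy is

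$$f_i(y_i)=\begin{cases}\mathbf 1\{y_i\ge\tau_i\}&\text{if she is a coordinator,}\\ \mathbf 1\{y_i\le\tau_i\}&\text{if she is an anticoordinator.}\end{cases}$$

A *population* is any assignment of kinds and thresholds to the agents. The degree-weighted proportion of $\mathtt A$-players is $x=\langle\mathbf 1,s\rangle=\langle\mathbf 1,y\rangle$. On a regular network, it is the ordinary proportion.

Agents adopt their preferred strategies at the rings of independent rate-one Poisson clocks. The successive active agents are thus independent and uniform, and the invariant measures are those of the discrete-time chain. The model of [3] is the complete graph, except that it divides by $N$ rather than $N-1$. This amounts to multiplying the thresholds by $N/(N-1)$.

The *regret* of agent $i$ is $r_i=|y_i-\tau_i|\,\mathbf 1\{s_i\ne f_i(y_i)\}$, and $r=\sum_i\pi_ir_i$. So $r=0$ exactly at the Nash equilibria. For fixed $s_i$, the regret $r_i$ is $1$-Lipschitz in $y_i$ and in $\tau_i$.

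**Definition 1.** The *local amplitude*, *global amplitude*, and *mean regret* over a horizon $T\ge1$ are

$$A_T^{\rm loc}=\Big(\frac1T\int_0^T\mathbb E\sum_i\pi_i(\operatorname{osc}_ty_i)^2\,dt\Big)^{1/2},$$

$$A_T^{\rm glob}=\frac1T\int_0^T\mathbb E\operatorname{osc}_tx\,dt,\qquad R_T=\frac1T\int_0^T\mathbb E\,r(s(t))\,dt .$$

Local (resp. global) fluctuations *vanish* on a sequence of networks if

$$\lim_{T\to\infty}\ \limsup_{N\to\infty}\ \sup A_T=0$$

for the corresponding amplitude, where the supremum is over all populations and initial states.

Clearly $A_T^{\rm glob}\le A_T^{\rm loc}$. As in the simulations of [3], amplitudes are measured over windows of order $N$ activations. We make no claim about the diameter of a recurrent class, which counts arbitrarily rare excursions.

**Definition 2.** The *cut excess* and the *noise level* of a network are

$$\delta=\max_{v\in[-1,1]^N}-\langle v,Wv\rangle,\qquad \kappa=\sum_{i,j}\pi_iW_{ij}^2 .$$

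A sequence of networks is *dense* if $\max_i\pi_i\to0$ and $W_{ij}\le K\pi_j$ for a constant $K$.

Since $W$ has zero diagonal, the maximum is attained in $\{-1,1\}^N$. Hence the maximum cut carries a fraction $(1+\delta)/2$ of the edge weight. For an unweighted graph, $1/\kappa$ is the average degree. Graphs with minimum degree at least $cN$ are dense, and every dense sequence has $\kappa\to0$.

**Example 1.** Suppose that agents meet in possibly overlapping groups, such as classes and workplaces, each with at least $g$ members. Let $a_{ij}$ count the groups shared by $i$ and $j$. A cut separates at most a fraction $\frac12(1+\frac1{g-1})$ of the pairs in each group, so $\delta\le1/(g-1)$. Such a network can be sparse and have a large diameter, and its agents can observe very different proportions. The scalar reduction used in [3] is then unavailable.

## III. Background

In [3], the agents form finitely many subpopulations $p$ with fixed proportions $\rho_p$, thresholds $\tau_p$, and rules $f_p$. The *population state* is $\boldsymbol x=(x_p)$, where $Nx_p$ counts the $\mathtt A$-players in $p$. With $x=\sum_px_p$, the equilibria of the well-mixed mean dynamics form the set

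$$\mathcal Q=\Big\{\boldsymbol x\in\prod_p[0,\rho_p]:\ x_p=\rho_pf_p(x)\text{ whenever }\tau_p\ne x\Big\}.$$

The *genericity assumption* [3, Assumption 1] requires distinct thresholds, none of which equals a cumulative proportion of anticoordinators plus a cumulative proportion of coordinators. In particular, the values of $F(z)=\sum_p\rho_pf_p(z)$ away from the thresholds are not thresholds.

Under this assumption, an equilibrium is unstable if $x$ is a coordinator's threshold. The others, called clean-cut and anticoordinator-driven, are asymptotically stable [3, Theorem 2]. We denote their set by $\mathcal Q^{\rm s}$.

**Theorem A** ([3, Theorem 3]). *Consider a well-mixed population satisfying the genericity assumption, and let $\mu_N$ be invariant probability measures. Then $\mu_N(\boldsymbol x\in\mathcal O)\to1$ for every open $\mathcal O\supseteq\mathcal Q$.*

For the necessity result only, we use the cut norm $\|U\|_\square=\sup_{I,J}|\int_{I\times J}U|$ of a kernel on $[0,1]^2$.

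**Theorem B** ([12]). *Every sequence of symmetric measurable kernels $[0,1]^2\to[0,K]$ has a subsequence that, after measure-preserving rearrangements of $[0,1]$, converges in cut norm to such a kernel.*

By Riesz–Thorin interpolation, the associated integral operators then converge in the $L^2$ operator norm.

## IV. The Link to the Continuous-Time Dynamics

The drift of the state is $v=f(Ws)-s\in[-1,1]^N$, so the mean dynamics are $\dot s=v$. Define

$$\Psi(s)=\sum_i\pi_i\int_0^{y_i}f_i(z)\,dz-\tfrac12\langle s,Ws\rangle\in[-\tfrac12,1].$$

Related functions serve as energies for neural networks [13] and as pseudo-potentials for aggregative games [14], where all responses are monotone in the same direction. For smooth responses of any shape, the mean dynamics would satisfy

$$\dot\Psi=\langle v,Wv\rangle. \tag{1}$$

Our responses are discontinuous, and a positive fraction of the agents may remain at their thresholds. We therefore seek (1) for the averaged drift $\bar v_h(t)=\frac1h\int_t^{t+h}v$. The error is controlled by

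$$\theta_h(t)=\mathbb E\sum_i\pi_i\frac{|y_i(t)-\tau_i|}{h}\,\mathbf 1\{|y_i(t)-\tau_i|\le2h\}.$$

**Lemma 1.** *For every network, population, and initial distribution, all $t\ge0$, and all $h\in[\kappa,1]$,*

$$\mathbb E\langle\bar v_h(t),W\bar v_h(t)\rangle\le\frac{\mathbb E[\Psi(s(t+h))-\Psi(s(t))]}{h}+\theta_h(t)+\theta_h(t+h)+17\sqrt{\kappa/h}+2\sqrt h .$$

*Moreover, $\sum_{j\ge0}\theta_{2^{-j}}(t)\le4$.*

Thus the error may be large at a given time scale, but not at many scales. This is why no assumption on the thresholds is needed. All proofs are in the appendix.

## V. The Analysis of the Continuous-Time Dynamics

### A. Intuition and example

By (1), only the negative part of $W$ can sustain an oscillation. The least eigenvalue is also known to govern the equilibria of network games with linear best replies [15].

**Example 2.** Take two communities of $N/2$ agents each. Let $W_{ij}=(1-\nu)/(N-2)$ for distinct agents in the same community, and $W_{ij}=(1+\nu)/N$ across communities. On vectors that are constant in each community, $W$ acts as

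$$M=\frac12\begin{pmatrix}1-\nu&1+\nu\\1+\nu&1-\nu\end{pmatrix}.$$

Mixing the two kinds of agents gives the communities average responses with any slopes $d_1,d_2$ near $1/2$. With $D=\operatorname{diag}(d_1,d_2)$, small deviations of $y$ from $1/2$ follow $\dot w=(MD-I)w$.

If $\nu\le0$, then $M$ is PSD and $MD$ has real eigenvalues. If $0<\nu<1$, choose real slopes with

$$d_1+d_2=\frac4{1-\nu},\qquad d_1d_2=-\frac2\nu. \tag{2}$$

Then $MD$ has eigenvalues $1\pm\iota$, and the deviations are periodic.

### B. Networks with a small cut excess

The right side of (1) controls the speed $\dot y=Wv$, up to the cut excess.

**Lemma 2.** *For all $v\in[-1,1]^N$, we have $\|Wv\|^2\le\langle v,Wv\rangle+4\delta$. Also, $\kappa\le4\delta$.*

### C. Oscillating solutions

The discrete dynamics can follow two kinds of oscillating solutions. The first generalizes Example 2.

**Lemma 3.** *Fix $L\ge1$ and a real $\omega\ne0$. Suppose that a dense sequence admits real diagonal matrices $D$ and complex vectors $w$, depending on $N$, such that*

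$$|D_{ii}|\le L,\qquad |w_i|\le\frac1{2L},\qquad \|WDw-(1+\iota\omega)w\|\to0 .$$

*Then, for every $T\ge1$,*

$$\liminf_N\,\sup A_T^{\rm glob}\ge c(\omega)\liminf_N|\langle\mathbf 1,w\rangle|,$$

*where $c(\omega)>0$ depends only on $\omega$.*

The second requires a nearly bipartite component, but not density.

**Lemma 4.** *Suppose that $\kappa\to0$ and that there are disjoint sets of agents $V_1,V_2$ with $\liminf\pi(V_2)>0$ and*

$$\|W\mathbf 1_{V_1}-\mathbf 1_{V_2}\|+\|W\mathbf 1_{V_2}-\mathbf 1_{V_1}\|\to0 .$$

*Then global fluctuations do not vanish. In particular, this holds for bipartite graphs whose average degree tends to infinity.*

In dense networks, a persistent cut excess always produces one of the two.

**Proposition 1.** *A dense sequence with $\limsup\delta>0$ has a subsequence satisfying either the hypotheses of Lemma 4, or those of Lemma 3 with $\liminf|\langle\mathbf 1,w\rangle|>0$.*

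## VI. The Asymptotic Behavior of the Discrete Dynamics

We can now state the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every undirected network, population, initial distribution, and $T\ge1$,*

$$A_T^{\rm loc}+R_T\le C\Big(\delta+\frac1{\log(2/\kappa)}+\frac1T\Big)^{1/2}. \tag{3}$$

*If the initial distribution is invariant, the term $1/T$ can be omitted. Consequently, if $\delta\to0$, then local and global fluctuations vanish, and $\mathbb E_\mu r\to0$ uniformly over populations and invariant measures $\mu$.*

By Markov's inequality, with $\mu$-probability at least $1-\mathbb E_\mu r/\varepsilon^2$, the agents with regret above $\varepsilon$ have total weight at most $\varepsilon$. The theorem applies to Example 1 whenever $g\to\infty$, however slowly. On good expanders, it gives the exact conclusion of Theorem A.

**Corollary 1.** *Consider regular networks on which all eigenvalues of $W$, except for one eigenvalue $1$, tend uniformly to zero. Place finitely many subpopulations on them arbitrarily, with proportions $\rho_p$ and thresholds converging to $\tau_p$. Then, without the genericity assumption, $\mu_N(\boldsymbol x\in\mathcal O)\to1$ for all invariant measures $\mu_N$ and every open $\mathcal O\supseteq\mathcal Q$.*

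For dense networks, the cut condition is exact.

**Theorem 2.** *For a dense sequence of undirected networks, the following are equivalent:*

1. *$\delta\to0$;*
2. *local fluctuations vanish in the sense of Definition 1;*
3. *global fluctuations vanish in the sense of Definition 1.*

The next result gives three further limits on improving Theorem 1. The last two concern invariant measures.

**Proposition 2.**

1. *For every sufficiently small $\nu>0$, the networks of Example 2 have $\delta=\nu$ for large $N$, and $\liminf_N\sup A_T^{\rm glob}\ge c\sqrt\nu$ for all $T\ge1$, with $c$ absolute.*
2. *Every $k$-regular graph with $k\ge3$ has a population and an invariant measure under which $r\ge1/(8k^3)$ almost surely.*
3. *There are connected $8m$-regular graphs on $12m+1$ agents, populations with three thresholds independent of $m$, and invariant measures $\mu_m$ such that $\liminf_m\mathbb E_{\mu_m}r>0$.*

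Finally, in the setting of Theorem A, the conclusion itself can be strengthened.

**Theorem 3.** *Under the hypotheses of Theorem A, let $S=\{\sum_px_p:\boldsymbol x\in\mathcal Q^{\rm s}\}$. There are $c,C>0$, depending only on the subpopulations' kinds, proportions, and thresholds, such that*

$$\mu_N\big(\operatorname{dist}(x,S)\ge j/N\big)\le Ce^{-cj}\qquad\text{for all }j\ge0 .$$

*Moreover, $\mu_N(\boldsymbol x\in\mathcal O)\to1$ for every open $\mathcal O\supseteq\mathcal Q^{\rm s}$.*

## VII. Concluding Remarks

The vanishing of fluctuations found in [3] does not require the agents to observe a common proportion. On an undirected network, it suffices that no cut carries appreciably more than half of the edge weight, and for dense networks this is necessary in the sense of Definition 1. For $k$-regular graphs, the degree must grow, and growth alone is not enough.

Three questions remain open. We do not know whether $\delta\to0$ is necessary for general sparse networks. The necessity in Theorem 2 lets $N$ grow before $T$, and we prove failure for invariant measures only in the cases of Proposition 2. We also do not know whether the logarithmic term in (3) can be replaced by a power of $\kappa$.

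## References

[1] P. Ramazi, J. Riehl, and M. Cao, "Networks of conforming or nonconforming individuals tend to reach satisfactory decisions," *Proc. Natl. Acad. Sci. USA*, 2016.

[2] P. Ramazi and M. H. Roohi, "Characterizing oscillations in heterogeneous populations of coordinators and anticoordinators," arXiv:2202.00223.

[3] A. Aghaeeyan and P. Ramazi, "From discrete to continuous binary best-response dynamics: Discrete fluctuations almost surely vanish with population size," arXiv:2311.01995.

[4] G. Roth and W. H. Sandholm, "Stochastic approximations with constant step size and differential inclusions," *SIAM J. Control Optim.*, 2013.

[5] A. Aghaeeyan and P. Ramazi, "From discrete to continuous mixed populations of conformists, nonconformists, and imitators," arXiv:2602.01492.

[6] Y. Babichenko, "Best-reply dynamics in large binary-choice anonymous games," *Games Econ. Behav.*, 2013; and "Fast convergence of best-reply dynamics in aggregative games," *Math. Oper. Res.*, 2018.

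[7] L. Arditti, G. Como, F. Fagnani, and M. Vanelli, "Equilibria and learning dynamics in mixed network coordination/anti-coordination games," arXiv:2109.12692.

[8] W. Cao, A. Sánchez, and B. Zhang, "Network games with heterogeneous players," arXiv:2607.05932.

[9] B. Zhang, Z. Cao, C.-Z. Qin, and X. Yang, "Fashion and homophily," *Oper. Res.*, 2018.

[10] C. Ravazzi et al., "Asynchronous semi-anonymous dynamics over large-scale networks," arXiv:2102.03840.

[11] F. Collet, M. Formentin, and D. Tovazzi, "Rhythmic behavior in a two-population mean field Ising model," arXiv:1606.06634.

[12] L. Lovász and B. Szegedy, "Szemerédi's lemma for the analyst," *Geom. Funct. Anal.*, 2007.

[13] M. A. Cohen and S. Grossberg, "Absolute stability of global pattern formation and parallel memory storage by competitive neural networks," *IEEE Trans. Syst., Man, Cybern.*, 1983.

[14] P. Dubey, O. Haimanko, and A. Zapechelnyuk, "Strategic complements and substitutes, and potential games," *Games Econ. Behav.*, 2006.

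[15] Y. Bramoullé, R. Kranton, and M. D'Amours, "Strategic interaction and networks," *Amer. Econ. Rev.*, 2014.

[16] D. Conlon and J. Fox, "Bounds for graph regularity and removal lemmas," *Geom. Funct. Anal.*, 2012.

[17] A. Gaunersdorfer and J. Hofbauer, "Fictitious play, Shapley polygons, and the replicator equation," *Games Econ. Behav.*, 1995.

## Appendix: Proofs

### A. Proof of Lemma 1

Fix $t$. For $t'\ge t$, the processes $s_i(t')-s_i(t)-\int_t^{t'}v_i$ are martingales with second moments at most $t'-t$. They are orthogonal, because no two agents jump together. Hence

$$Z(t')=y(t')-y(t)-\int_t^{t'}Wv$$

is a martingale. Let $Z_i^*=\sup_{[t,t+h]}|Z_i|$. Orthogonality and Doob's inequality give

$$\mathbb E\|Z(t+h)\|^2\le\kappa h,\qquad \mathbb E\|Z^*\|^2\le4\kappa h. \tag{4}$$

Let $\Delta$ denote increments over $[t,t+h]$, and let bars denote averages over that interval. Thus $\bar v=\bar f-\bar s$ and $\Delta y=hW\bar v+Z(t+h)$. Put

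$$\epsilon_i=\int_{y_i(t)}^{y_i(t+h)}f_i(z)\,dz-\bar f_i\,\Delta y_i,\qquad g=\bar s-\frac{s(t)+s(t+h)}2 .$$

By self-adjointness, the increment of $\frac12\langle s,Ws\rangle$ is $\langle\bar s-g,\Delta y\rangle$. Therefore

$$\Delta\Psi=h\langle\bar v,W\bar v\rangle+\langle\bar v,Z(t+h)\rangle+\langle g,\Delta y\rangle+\sum_i\pi_i\epsilon_i. \tag{5}$$

The second term has expected modulus at most $\sqrt{\kappa h}$.

For the third term, $|g_i|\le1$, and $g_i=0$ unless $i$ is active in the interval. So $\mathbb E\|g\|^2\le h$. Also, $(\mathbb E\|\Delta y\|^2)^{1/2}\le h+\sqrt{\kappa h}\le2h$. The expected modulus is thus at most $2h^{3/2}$.

For the last term, $\epsilon_i=0$ unless $\tau_i$ lies between the minimum and the maximum of $y_i$ on the interval. In that case, both $b=|y_i(t)-\tau_i|$ and $b'=|y_i(t+h)-\tau_i|$ are at most $h+2Z_i^*$, and $|\epsilon_i|\le|\Delta y_i|\le b+b'$. If $2h<b\le h+2Z_i^*$, then $b\le4Z_i^*$, and likewise for $b'$. Hence

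$$|\epsilon_i|\le b\,\mathbf 1\{b\le2h\}+b'\,\mathbf 1\{b'\le2h\}+8Z_i^* .$$

By (4),

$$\mathbb E\sum_i\pi_i|\epsilon_i|\le h\theta_h(t)+h\theta_h(t+h)+16\sqrt{\kappa h}.$$

Taking expectations in (5) and dividing by $h$ proves the first claim.

For fixed $b\ge0$, the sum of $b/h$ over the dyadic $h\ge b/2$ is at most $2+1+\frac12+\dots=4$. This proves the second claim. ∎

### B. Proof of Lemma 2

The vector $(v-Wv)/2$ lies in $[-1,1]^N$. Since the spectrum of $W$ is at most $1$,

$$-4\delta\le\langle v,Wv\rangle-2\|Wv\|^2+\langle Wv,W^2v\rangle\le\langle v,Wv\rangle-\|Wv\|^2 .$$

Averaging over uniform $v\in\{-1,1\}^N$ gives $\kappa\le4\delta$, because $W$ has zero diagonal. ∎

### C. Proof of Lemma 3

We first describe a comparison that is also used for Lemma 4. Draw the kind, threshold, and initial strategy at random, independently across agents. A lower bound on the expected amplitude then holds for some deterministic choice.

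Given a deterministic target $y^*(t)$, let $\hat s$ have the same clocks and initial state as $s$, but let an active agent adopt $f_i(y_i^*(t))$. The coordinates of $\hat s$ are independent, so

$$\frac{d}{dt}\mathbb E\hat s_i=\mathbb Ef_i(y_i^*)-\mathbb E\hat s_i,\qquad \mathbb E\|W\hat s-W\mathbb E\hat s\|^2\le\kappa. \tag{6}$$

A disagreement arises only at an activation where the two responses differ. Hence

$$\mathbb P[s_i(t)\ne\hat s_i(t)]\le\int_0^t\mathbb P\big[|\tau_i-y_i^*|\le|y_i-y_i^*|\big]\,dt'. \tag{7}$$

Now let $\tau_i$ be uniform on $(\frac12-\frac1{2L},\frac12+\frac1{2L})$. Independently, make $i$ a coordinator with probability $(1+D_{ii}/L)/2$. Then $\mathbb Ef_i(\frac12+z)=\frac12+D_{ii}z$ for $|z|\le1/(2L)$. Put

$$y^*(t)=\tfrac12\mathbf 1+\operatorname{Re}(e^{\iota\omega t}w),\qquad u=\frac{Dw}{1+\iota\omega}.$$

Since $|u_i|\le\frac12$, we may take $\mathbb P[s_i(0)=1]=\frac12+\operatorname{Re}u_i$. By (6), $\mathbb E\hat s(t)=\frac12\mathbf 1+\operatorname{Re}(e^{\iota\omega t}u)$, and $\mathbb E\|W\hat s-y^*\|^2\to0$ uniformly in $t$.

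Let $\varepsilon(t)=\sum_i\pi_i|s_i-\hat s_i|$. Density gives

$$|y_i-y_i^*|\le K\varepsilon+|(W\hat s-y^*)_i|.$$

The function $H_t(b)=\sum_i\pi_i\mathbf 1\{|\tau_i-y_i^*(t)|\le b\}$ is nondecreasing in $b$, with mean at most $2Lb$ and variance at most $\max_i\pi_i$. Using a finite grid of values of $b$, we get $\mathbb E\sup_{b\ge0}(H_t(b)-2Lb)^+\to0$ uniformly in $t$. For fixed $\eta>0$ and $t\le T+1$, (7) now yields

$$\mathbb E\varepsilon(t)\le\int_0^t\mathbb E\big[H_{t'}(K\varepsilon+\eta)+\eta^{-2}\|W\hat s-y^*\|^2\big]dt'\le2L\int_0^t(K\,\mathbb E\varepsilon+\eta)\,dt'+o(1).$$

Apply Gronwall's inequality, let $N\to\infty$, and then let $\eta\to0$. This gives $\mathbb E\varepsilon\to0$ uniformly on $[0,T+1]$. Therefore $x(t)-\frac12-\operatorname{Re}(e^{\iota\omega t}\langle\mathbf 1,w\rangle)\to0$ in mean, uniformly on that interval.

Finally, put $h=\min\{1/2,1/|\omega|\}$. The three numbers $\cos(\phi+j\omega h)$, $j=0,1,2$, are never all equal. So their range is at least some $c(\omega)>0$ for every $\phi$. Evaluating $x$ at $t$, $t+h$, and $t+2h$ completes the proof. ∎

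### D. Proof of Lemma 4

Make each agent of $V_1$ an anticoordinator with threshold $1/4$ or $3/4$, with equal probabilities. Make all other agents coordinators with threshold $1/2$. Consider

$$\dot z_1=\tfrac12\mathbf 1\{z_2\le\tfrac14\}+\tfrac12\mathbf 1\{z_2\le\tfrac34\}-z_1,\qquad \dot z_2=\mathbf 1\{z_1\ge\tfrac12\}-z_2,\qquad z(0)=(\tfrac58,\tfrac14).$$

*The solution.* First, $z_2$ rises from $1/4$ to $3/4$ in time $\ln3$, at speed at least $1/4$. Meanwhile, $z_1-\frac12$ decays to some $b\in(0,\frac18]$. Next, $z_1$ falls to $1/2$ within time $2b$, while $z_2$ gains at most $b/2$. Then $z_2$ returns to $3/4$ within time $2b/3$, at which point $0<\frac12-z_1\le b/3$.

The same motion now repeats with $z$ replaced by $\mathbf 1-z$. Thus passages of $z_2$ across $[\frac14,\frac34]$, each of length $\ln3>1$, alternate forever with turns of length less than $1$. Whenever $[t,t+1]$ lies in a passage, $z_1+z_2$ changes by at least $1/8$ between its endpoints. Such $t$ fill at least a fixed positive fraction of $[0,T]$ for every $T\ge1$.

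*The comparison.* Let $V_3$ contain the remaining agents. Take

$$\mathbb Es(0)=\tfrac58\mathbf 1_{V_1}+\tfrac14\mathbf 1_{V_2},\qquad y^*=z_2\mathbf 1_{V_1}+z_1\mathbf 1_{V_2}.$$

By (6), $\mathbb E\hat s=z_1\mathbf 1_{V_1}+z_2\mathbf 1_{V_2}$ and $\mathbb E\|W\hat s-y^*\|^2\to0$. Define

$$\varepsilon_a(t)=\limsup_N\mathbb E\langle\mathbf 1_{V_a},|s-\hat s|\rangle,\qquad b_1=|z_1-\tfrac12|,\qquad b_2=\operatorname{dist}(z_2,\{\tfrac14,\tfrac34\}).$$

By self-adjointness, $\limsup_N\mathbb E\langle\mathbf 1_{V_a},|y-y^*|\rangle$ is at most $\varepsilon_2,\varepsilon_1,\varepsilon_3$ for $a=1,2,3$, respectively. So (7), Markov's inequality, and Fatou's lemma give

$$\varepsilon_1(t)\le\int_0^t\min\Big\{1,\frac{\varepsilon_2}{b_2}\Big\},\qquad \varepsilon_2(t)\le\int_0^t\min\Big\{1,\frac{\varepsilon_1}{b_1}\Big\},\qquad \varepsilon_3(t)\le2\int_0^t\varepsilon_3 .$$

Hence $\varepsilon_3=0$. Suppose that $\varepsilon_1=\varepsilon_2=0$ before some time $t_0\ge0$. The functions $b_1,b_2$ never vanish together, and they leave their zeros at positive speed. So on a short interval $(t_0,t_0+\eta)$, one of them, say $b_2$, is at least $c$, and the other is at least $c(t-t_0)$.

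Let $\bar\varepsilon$ be the supremum of $\varepsilon_2$ on this interval. Then $\varepsilon_1(t)\le\bar\varepsilon(t-t_0)/c$, and in turn $\bar\varepsilon\le\bar\varepsilon\eta/c^2$. For small $\eta$, this forces $\bar\varepsilon=0$. Thus all $\varepsilon_a$ vanish identically.

Since $\pi(V_1)-\pi(V_2)\to0$, we conclude that $x(t)-\pi(V_2)(z_1(t)+z_2(t))\to0$ in mean. So $\liminf_N\sup A_T^{\rm glob}$ is bounded below by a positive constant independent of $T$. ∎

### E. A matrix lemma

The *graph* of a symmetric nonnegative matrix $M$ joins $a\ne b$ when $M_{ab}>0$.

**Lemma A1.** *Let $M$ be symmetric, nonnegative, and not PSD. Suppose that its graph is connected and contains an odd cycle. Then, for some real diagonal $D$, the matrix $MD$ has an eigenvalue that is neither real nor purely imaginary and is not an eigenvalue of $(M+\mathbf 1\mathbf 1^\top)D$.*

*Proof. Step 1: a nonreal eigenvalue.* Let $M'$ be a minimal principal submatrix that is not PSD. Its size is at least two. It is nonsingular: otherwise, adding a null vector to a vector with negative quadratic form would cancel a coordinate, contrary to minimality. By interlacing, $M'$ has exactly one negative eigenvalue, so $\det M'<0$.

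Delete its first two indices to obtain $M''$. A null vector of $M''$, extended by zeros, would be a null vector of both PSD matrices obtained by deleting just one of these indices. It would then be a null vector of $M'$. So $\det M''>0$, where the empty determinant is $1$.

For $R=(M')^{-1}$, Jacobi's identity for complementary minors gives

$$R_{11}\le0,\qquad R_{22}\le0,\qquad R_{11}R_{22}-R_{12}^2=\det M''/\det M'<0 .$$

Let $E=\operatorname{diag}(b,-1/b,0,\dots,0)$ with $b>0$. The leading $2\times2$ block of $ER$ has a positive determinant independent of $b$. Its trace $bR_{11}-R_{22}/b$ can be made arbitrarily close to zero. So $ER$ has a nonreal eigenvalue for some $b$.

This persists when $E$ is perturbed to an invertible diagonal matrix, and then $M'E^{-1}$ has a nonreal eigenvalue too. Extending $E^{-1}$ by zeros shows that $M\operatorname{diag}(d)$ has a nonreal eigenvalue for a nonempty open set of vectors $d$.

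*Step 2: a generic choice of $d$.* The polynomial $P_M(d)=\det(I-M\operatorname{diag}(d))$ is nonconstant, is affine in each variable, and has constant term $1$. A factorization would split the variables into two nonempty sets. For $a,b$ in different sets, comparing the coefficients of $d_ad_b$ would give $M_{aa}M_{bb}-M_{ab}^2=M_{aa}M_{bb}$. This contradicts connectedness, so $P_M$ is irreducible.

The polynomials $P_M(-d)$ and $P_{M+\mathbf 1\mathbf 1^\top}(d)$ are irreducible for the same reason. The second differs from $P_M$ in its linear terms. If the first equaled $P_M$, the spectrum of $M$ would be symmetric about zero. Then $\operatorname{tr}M^m=0$ for all odd $m$, contrary to the odd cycle. So their product $Q$ is coprime to $P_M$.

The substitution $d\mapsto zd$ is an automorphism of $\mathbb R[d,z,z^{-1}]$. Hence $P_M(zd)$ and $Q(zd)$, which are not divisible by $z$, are coprime in $\mathbb R[d,z]$. Their resultant in $z$ is therefore a nonzero polynomial in $d$.

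Choose $d$ in the open set of Step 1 where this resultant is nonzero. Let $D=\operatorname{diag}(d)$, and let $\lambda$ be a nonreal eigenvalue of $MD$. Then $Q(d/\lambda)\ne0$. So $\lambda$ is not an eigenvalue of $(M+\mathbf 1\mathbf 1^\top)D$, and $-\lambda$ is not an eigenvalue of $MD$. Since $\bar\lambda$ is an eigenvalue of $MD$, the number $\lambda$ is not purely imaginary. ∎

### F. Proof of Proposition 1

Partition $[0,1]$ into cells of measures $\pi_i$. Let $U_N$ equal $W_{ij}/\pi_j$ on the product of cells $i$ and $j$. This symmetric kernel acts on step functions as $W$.

By Theorem B, after passing to a subsequence and rearranging the cells, we have $\delta\ge c$ and $U_N\to U$ in operator norm. The compact operator $U$ satisfies $U\mathbf 1=\mathbf 1$ and has a negative eigenvalue. Let $\Pi_N$ denote averaging over the cells. Since $U_N=\Pi_NU_N$, we have $\Pi_Ng\to g$ in $L^2$ for every $g$ in the range of $U$. For real $\phi$,

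$$\iint U(\xi,\zeta)\,(\phi(\xi)\pm\phi(\zeta))^2=2\int\phi^2\pm2\int\phi\,U\phi. \tag{8}$$

**Case 1: $-1$ is an eigenvalue.** Let $\Omega_1$ and $\Omega_2$ be the sets where a real eigenfunction is positive and negative. By (8), $U\mathbf 1_{\Omega_1}=\mathbf 1_{\Omega_2}$ and $U\mathbf 1_{\Omega_2}=\mathbf 1_{\Omega_1}$, and both sets have positive measure. Let $V_a$ contain the agents with more than half of their cell in $\Omega_a$. Then $\mathbf 1_{V_a}\to\mathbf 1_{\Omega_a}$ in $L^2$, so the hypotheses of Lemma 4 hold.

**Case 2: $-1$ is not an eigenvalue.** We find a finite matrix inside $U$ and apply Lemma A1.

*Step 1: sampling.* By (8), the eigenspace of $1$ contains the indicators of the level sets of its members. Being finite dimensional, it is spanned by the indicators of a finite partition, and $U$ vanishes between different parts. Choose a part $\Omega$ on which $U$ has a negative eigenvalue, with a real eigenfunction $\phi$. This function is bounded because $U$ is.

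On $\Omega$, the eigenvalue $1$ is simple, and the other eigenvalues have moduli bounded away from $1$. As $U$ is bounded, the kernel of $U^m$ converges to $1/|\Omega|$ in $L^\infty(\Omega^2)$. It is thus positive almost everywhere for all large $m$.

Sample $\xi_1,\xi_2,\dots$ independently and uniformly from $\Omega$, and join $a\ne b$ when $U(\xi_a,\xi_b)>0$. Almost surely, every two indices are joined by paths of every sufficiently large length. By the strong law for U-statistics,

$$n^{-2}\sum_{a\ne b\le n}\phi(\xi_a)\phi(\xi_b)U(\xi_a,\xi_b)$$

has a negative limit. Take $n$ large and add finitely many paths. We obtain a finite index set on which the entries $M_{ab}=U(\xi_a,\xi_b)$, $a\ne b$, satisfy the hypotheses of Lemma A1 for every choice of diagonal entries in $[0,K]$.

*Step 2: replacing points by sets.* We use a Ramsey argument familiar from graph regularity; compare [16]. Call a set $B$ of positive measure *$\varepsilon$-homogeneous* if, on $B^2$, the kernel $U$ is within mean square $\varepsilon$ of a constant in $[0,K]$.

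Every set $I$ of positive measure contains such a set. Indeed, choose many density points of $I$ whose pairs are Lebesgue points of $U$. By Ramsey's theorem, $m$ of them have all their pairwise values within $\eta$ of one constant. Intersect $I$ with equal, shrinking intervals around these $m$ points. The mean square error is asymptotically at most $\eta^2+K^2/m$, which can be made arbitrarily small.

By exhaustion, $\Omega$ has, up to a null set, a countable partition $\mathcal P_j$ into $2^{-j}$-homogeneous sets, each inside a dyadic interval of length $2^{-j}$. Let $B_a$ be the member of $\mathcal P_j$ containing $\xi_a$.

For $a\ne b$, consider the mean of $(U-U(\xi_a,\xi_b))^2$ on $B_a\times B_b$. Its expectation is twice the mean square distance between $U$ and its averages over $\mathcal P_j\times\mathcal P_j$. This tends to zero, because $\mathcal P_j$ refines the dyadic partition. Along a subsequence of $j$, the convergence is almost sure for all pairs.

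Fix a sample with all these properties, and take the index set of Step 1. Along a further subsequence, the constants on $B_a^2$ converge to numbers $M_{aa}$. The sets $B_a$ are eventually disjoint, and the mean square of $U-M_{ab}$ on $B_a\times B_b$ tends to zero for all $a,b$.

*Step 3: the eigenfunction.* Take $\operatorname{diag}(d)$ and $\lambda$ from Lemma A1. Let $D=d_a/|B_a|$ on $B_a$, and $D=0$ elsewhere. Normalize the measure on $\bigcup_aB_a$ so that each $B_a$ has mass one.

On this space, the operator $w\mapsto U(Dw)$ differs by $o(1)$ in Hilbert–Schmidt norm from an operator unitarily equivalent to $M\operatorname{diag}(d)\oplus0$. The same holds with the kernel $U+1$ and the matrix $M+\mathbf 1\mathbf 1^\top$. So for a large fixed $j$, the first operator has an eigenvalue $\lambda'$ near $\lambda$ that lies on neither axis and is not an eigenvalue of the second.

Extend its eigenfunction to $[0,1]$ by $w=U(Dw)/\lambda'$, which is bounded. We have $\int Dw\ne0$, since otherwise $\lambda'$ would be an eigenvalue of the second operator. Hence $\int w=\int Dw/\lambda'\ne0$.

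Divide $D$ by $\operatorname{Re}\lambda'$, so that $U(Dw)=(1+\iota\omega)w$ with $\omega\ne0$. Put $L=\max\{1,\|D\|_\infty\}$, and scale $w$ so that $\|w\|_\infty=1/(2L)$. For $D_N=\Pi_ND$ and $w_N=\Pi_Nw$, we have $w_N\to w$ and

$$WD_Nw_N=U_N(Dw_N)\to(1+\iota\omega)w\quad\text{in }L^2 .$$

Also, $\langle\mathbf 1,w_N\rangle=\int w\neq0$. These are the required hypotheses of Lemma 3. ∎

### G. Proof of Theorem 1

Let $\ell=\lfloor\frac14\log_2(1/\kappa)\rfloor$. If $\ell=0$, then (3) is trivial, so assume $\ell\ge1$. By the last claim of Lemma 1, some $h=2^{-j}$ with $\ell<j\le2\ell$ satisfies $\int_0^{3T}\theta_h\le12T/\ell$. For this $h$, we have $\kappa/h\le2^{-2\ell}$.

Integrate the inequality of Lemma 1 over $[0,2T]$ and apply Lemma 2. The terms containing $\Psi$ telescope to at most $3/2$, so

$$\frac1T\int_0^{2T}\mathbb E\|W\bar v_h(t)\|^2dt\le8\delta+\frac3{2T}+\frac{24}\ell+38\cdot2^{-\ell/2}. \tag{9}$$

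Each coordinate of $\int Wv$ is $1$-Lipschitz in time. Dividing $[t,t+1]$ into intervals of length $h$ therefore gives

$$\operatorname{osc}_ty_i\le h\sum_{n=0}^{1/h-1}\big|(W\bar v_h(t+nh))_i\big|+h+2\sup_{[t,t+1]}|Z_i| .$$

By Minkowski's and Jensen's inequalities, and by (4) for an interval of length one,

$$A_T^{\rm loc}\le\Big(\frac1T\int_0^{2T}\mathbb E\|W\bar v_h\|^2\Big)^{1/2}+h+4\sqrt\kappa .$$

With (9), this proves the amplitude bound.

An agent has zero regret just after her activation. So if $i$ is active in $(t,t+1]$, then $r_i(t+1)\le\operatorname{osc}_ty_i$. Otherwise, $r_i(t+1)\le r_i(t)+\operatorname{osc}_ty_i$. The latter event has probability $e^{-1}$ and is independent of $s(t)$. Hence

$$\mathbb Er(t+1)\le e^{-1}\mathbb Er(t)+\mathbb E\sum_i\pi_i\operatorname{osc}_ty_i .$$

Integrating and using $r\le1$ gives $(1-e^{-1})R_T\le A_T^{\rm loc}+1/T$. This proves (3).

For an invariant initial distribution, the left side of (3) does not depend on $T$, so we may let $T\to\infty$. The final assertion follows from $\kappa\le4\delta$. ∎

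### H. Proof of Corollary 1

Let $\lambda_N\to0$ bound the moduli of the nontrivial eigenvalues. Then $\delta\le\lambda_N$ and $\|y-x\mathbf 1\|\le\lambda_N$. Put $\sigma_p=1$ for coordinators and $\sigma_p=-1$ for anticoordinators, and define

$$\bar r(\boldsymbol x)=\sum_p\Big[x_p\big(\sigma_p(x-\tau_p)\big)^-+(\rho_p-x_p)\big(\sigma_p(x-\tau_p)\big)^+\Big].$$

By the Lipschitz property of the regret, $r-\bar r\to0$ uniformly over states. Theorem 1 thus gives $\mathbb E_{\mu_N}\bar r\to0$. The function $\bar r$ is continuous with zero set $\mathcal Q$, so it is bounded away from zero on the compact set $\prod_p[0,\rho_p]\setminus\mathcal O$. Markov's inequality completes the proof. ∎

### I. Proof of Theorem 2

Theorem 1 shows that 1) implies 2). The inequality $A_T^{\rm glob}\le A_T^{\rm loc}$ shows that 2) implies 3). If 1) fails, then Proposition 1 with Lemmas 3 and 4 bounds $\limsup_N\sup A_T^{\rm glob}$ below by a positive constant independent of $T$. So 3) fails. ∎

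### J. Proof of Proposition 2

*Part 1.* For large $N$, the least eigenvalue of $W$ is $-\nu$, with an eigenvector in $\{-1,1\}^N$. So $\delta=\nu$. The slopes in (2) satisfy $1\le L:=\max_a|d_a|\le C/\sqrt\nu$.

Choose $w$ with $MDw=(1+\iota)w$ and $\max_a|w_a|=1/(2L)$. Then $w=Mu$ with $|u_a|\le1/2$, so $|w_1-w_2|\le\nu$. For small $\nu$,

$$\frac{|w_1+w_2|}2\ge\frac1{2L}-\frac\nu2\ge c\sqrt\nu .$$

Apply Lemma 3 with $\omega=1$.

*Part 2.* We plant copies of matching pennies; compare [8, Theorem 3]. Choose a maximal family of edges at mutual distance at least three. Each edge is within distance two of at most $2k^3$ edges, so the family has at least $N/(4k^2)$ members.

On each chosen edge, place a coordinator and an anticoordinator, both with threshold $1/(2k)$. Let all other agents be coordinators with threshold $1-1/(2k)$ who play $\mathtt B$. Each of them has at most two neighbors on chosen edges, so none ever switches.

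This closed set of states supports an invariant measure. In each of its states, one endpoint of every chosen edge has regret $1/(2k)$. Hence $r\ge1/(8k^3)$.

*Part 3.* Join every vertex of two disjoint cliques of size $4m$ to every vertex of an independent set of size $4m+1$. The graph is $8m$-regular. Place $2m$ coordinators with threshold $3/8$ in one clique, and $4m$ anticoordinators with threshold $1/8$ in the independent set.

Let all other agents be coordinators with threshold $9/10$ who play $\mathtt B$. They observe at most $3/4$ and never switch. Let $\mu_m$ be an invariant measure on this closed set.

Let $X$ and $Y$ count the $\mathtt A$-players in the first two groups. In the spirit of the payoff-gap functions of [17], put

$$\xi=X-m,\qquad \zeta=X+Y-3m,\qquad H=|\zeta|+2|\xi|\le5m .$$

Let $\sigma=1$ if $\xi>0$ and $\sigma=-1$ otherwise, and let $\mathcal L$ be the generator. If $\zeta\ne0$, then

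$$\mathcal L\xi=m\operatorname{sgn}\zeta-\xi,\qquad \mathcal L\zeta=m\operatorname{sgn}\zeta-2m\sigma-\zeta .$$

By convexity, $\mathcal LH\ge(\operatorname{sgn}\zeta)\mathcal L\zeta+2\sigma\mathcal L\xi=m-H$.

If $\zeta=0$, all $2m$ coordinators of the first group want to switch. Then $\mathcal L|\zeta|\ge2m$ and $\mathcal L\xi=-2\xi$, so $\mathcal LH\ge2m-2H$. In both cases $\mathcal LH\ge m-2H$, and invariance gives $\mathbb EH\ge m/2$.

Up to $O(1/m)$, the regret equals

$$\frac{X\zeta^-+(2m-X)\zeta^++Y\xi^++(4m-Y)\xi^-}{96m^2},$$

which is a fixed continuous function of $(X/m,Y/m)\in[0,2]\times[0,4]$. Consider a zero of this function. If $\xi>0$, then $Y=0$, so $\zeta<0$ and $X=0$, a contradiction. The case $\xi<0$ is symmetric. Thus $\xi=0$, and then $\zeta=0$.

So the function is bounded away from zero on $\{H\ge m/4\}$. This event has probability at least $1/20$, which proves the claim. ∎

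### K. Proof of Theorem 3

Small $N$ can be absorbed into $C$, so let $N$ be large. Let $P_m$ be the stationary probability of *level* $m$, that is, of having $m$ players of $\mathtt A$. Let $NJ_m$ be the stationary rate of jumps from level $m$ to $m+1$. It equals the rate of the reverse jumps. With $J_{-1}=J_N=0$,

$$J_{m-1}+J_m\le P_m,\qquad J_m-J_{m-1}=P_mb_m, \tag{10}$$

where $b_m$ is the conditional mean drift of $x$ at level $m$.

At that level, each agent observes $(m-1)/N$ or $m/N$. If no threshold lies in the closed interval between these values, the drift is $F(m/N)-m/N$. Otherwise exactly one does, and the drift plus $m/N$ lies between the one-sided limits of $F$ there.

The thresholds split $[0,1]$ into intervals on which $F$ is constant. Call an interval *resting* if it contains that constant $q$. Suppose that all observed values lie in a resting interval. Away from the integer level $Nq$, a switch toward that level is available. At level $Nq$, any switch keeps the observed values in the interval. Each such switch reduces the number of agents not playing their preferred strategy, so an absorbing state is reachable. Hence $P_m=0$ at these levels unless $m=Nq$.

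By genericity, there is $\beta>0$ such that $|F(z)-z|\ge2\beta$ on all other intervals and for both one-sided limits at every threshold. The sign of $F(z)-z$ passes from positive to negative at the points of $S$, one-sidedly at $0$ or $1$. It passes from negative to positive at the unstable equilibria. The two kinds of points alternate, and the outermost ones belong to $S$.

Fix $q\in S$, and let $q^-$ be the preceding unstable value. Consider the levels $\lceil Nq^-\rceil<m<Nq$, or $0\le m<Nq$ if there is no such value. At each of them, $P_m=0$ or $b_m\ge\beta$. In both cases, (10) gives

$$J_m-J_{m-1}\ge\beta P_m\ge\beta J_{m-1}.$$

Since $J_m\le1$, iteration yields

$$J_{m-1},\ J_m,\ P_m\le C(1+\beta)^{-|m-Nq|}. \tag{11}$$

Symmetrically, (11) holds for $Nq+1<m<\lceil Nq^+\rceil$, where $q^+$ is the next unstable value, or up to $m=N$ if there is none.

It remains to treat $m=\lceil N\tau_p\rceil$ for an unstable value $\tau_p$. At this level, the $\mathtt B$-players of the coordinating subpopulation $p$ observe at least $\tau_p$, and its $\mathtt A$-players observe less. All its members therefore want to switch, so

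$$\rho_pP_m\le J_{m-1}+J_m\le Ce^{-cN}$$

by (11) at the two adjacent levels. Summing over the levels proves the tail bound.

Finally, $\mathcal Q$ is finite and its points have distinct values of $x$. Together with Theorem A, the tail bound excludes the unstable points and gives the last assertion. ∎
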